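\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\Qd}{Q_{\mathrm{det}}}
\newcommand{\Qr}{Q_{\mathrm{rand}}}
\DeclareMathOperator{\sign}{sign}

\title{The Complexity of Non-convex Optimization under\\ Super-quadratic Smoothness Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized smoothness conditions bound the Hessian norm by a function $\ell$ of the gradient norm. When $\ell$ grows faster than a quadratic, the known rates for finding a stationary point of a non-convex function also assume bounded gradients. We determine what is possible without this assumption. A dimension-free rate exists for every optimality gap if and only if $\int_0^\infty s/\ell(s)\,ds=\infty$. Otherwise, once the gap is large enough, every randomized algorithm needs a number of queries exponential in the dimension $d$. For $\ell(s)=C_0+C_1s^\rho$ with $\rho>2$, and for every $d\geq2$, we find the exact exponent of the gap at fixed accuracy. It is $d$ for deterministic algorithms and $d-d/(1+(d-1)(\rho-1))$ for randomized algorithms.
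\end{abstract}

\section{Introduction}\label{sec-intro}

Many recent analyses of non-convex optimization let the curvature of the objective grow with its gradient. The affine version of this condition is due to Zhang et al.\ \cite{zhang}, and the general version is due to Li et al.\ \cite{li}.

\begin{definition}[$\ell$-Smooth]\label{def-smooth}
Let $\ell:[0,\infty)\to(0,\infty)$ be continuous and non-decreasing. A function $f\in C^2(\R^d)$ is $\ell$-smooth if $\norm{\nabla^2f(x)}\leq\ell(\norm{\nabla f(x)})$ for all $x\in\R^d$.\footnote{Vector norms are Euclidean, matrix norms are operator norms, and balls $B(x,r)$ are closed.}
\end{definition}

The main example is $\ell(s)=C_0+C_1s^\rho$. Suppose $f(0)-\inf f\leq\Delta$, and that we seek an $\epsilon$-stationary point, meaning an $x$ with $\norm{\nabla f(x)}\leq\epsilon$. For $\rho\leq2$, gradient descent with suitable step sizes finds one at a cost that does not depend on $d$ (see Table \ref{table-known}). For $\rho>2$, the best guarantee that we know of, due to Tyurin \cite[\S6]{tyurin}, needs a global bound on the gradient. Such a bound makes the gradient globally Lipschitz continuous, which is the hypothesis that Definition \ref{def-smooth} was meant to remove. The exponential lower bound of \cite{li} does not explain this obstacle, since it concerns only constant step sizes and adaptive step sizes overcome it \cite[\S5.3]{tyurin}. Thus it has been open whether any algorithm is efficient on the super-quadratic classes.

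\begin{table}[ht]
\centering
\caption{Query complexity for $\ell(s)=C_0+C_1s^\rho$. The quantities $K$, $\gamma$ and $A_\rho$ are those of Theorem \ref{result-power}.}
\label{table-known}
\footnotesize
\begin{tabular}{llll}\toprule
\textbf{Order} & \textbf{Setting} & \textbf{Bound} & \textbf{Reference}\\ \midrule
$\rho=0$ & All algorithms & $\Omega(C_0\Delta/\epsilon^2)$ & \cite{carmon,zhou}\\
$\rho=1$ & All algorithms & $\Omega(C_0\Delta/\epsilon^2+C_1\Delta/\epsilon)$ & \cite[Theorem 4.5]{liang}\\
$\rho=2$ & Constant step size & $\Omega(\exp(C_1\Delta/8))$ & \cite[Theorem 5.4]{li}\\
$\rho\leq2$ & Adaptive step size & $O(C_0\Delta/\epsilon^2+C_1\Delta/\epsilon^{2-\rho})$ & \cite[\S5.3]{tyurin}\\
$\rho>2$ & Assuming $\norm{\nabla f}\leq M$ & $O(C_0\Delta/\epsilon^2+C_1\Delta(2M)^{\rho-2})$ & \cite[\S6.2]{tyurin}\\ \midrule
$\rho>2$ & All randomized algorithms & $\geq(K/A_\rho)^\gamma$, exponent sharp & Theorem \ref{result-power}\\
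$\rho>2$ & All deterministic algorithms & $\geq(K/A_\rho)^d$, exponent sharp & Theorem \ref{result-power}\\ \bottomrule
\end{tabular}
\end{table}

A scaling similar to ours appears in an example of Patel and Varner \cite[Proposition 7]{patel}. They show that the deep linear network loss $\log(1+\exp(-x_1x_2x_3x_4))$ violates the condition for every $\rho$, by evaluating it at $(1/n,1,1,n\log n)$. There, as a function of $x_1$, the loss is a small step of height about $1/n$ and width about $1/(n\log n)$. A step of height $\eta$ and width $\delta$ has slope $\eta/\delta$ and curvature $\eta/\delta^2$, so the two can be tuned separately. Patel and Varner tune them to leave the class. We tune them to stay in it. The inequality $\eta/\delta^2\leq(\eta/\delta)^\rho$ is equivalent to $\delta^{\rho-2}\leq\eta^{\rho-1}$. Hence, when $\rho>2$, steps of arbitrarily small height are allowed provided that they are narrow enough, and any number of them can be chained at almost no cost in the optimality gap.

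We combine this scaling with two known devices. One is a hidden descending path in an uninformative background, which goes back to Vavasis \cite{vavasis} and is randomized in \cite{bubeck,zhou}. The other is a cone with a hidden apex and a random direction, which Kornowski and Shamir \cite{kornowski} use to prove an exponential lower bound for non-smooth Lipschitz functions. The work here lies in realizing these shapes under a pointwise Hessian bound without creating stationary points, and in finding the shapes and algorithms that give matching exponents.

We fix the function classes and the oracle model (\S\ref{sec-conditions}); state the results (\S\ref{sec-results}); give the algorithms (\S\ref{sec-upper}); construct $\ell$-smooth functions with a prescribed valley (\S\ref{sec-valley}); and hide the valley from an arbitrary algorithm (\S\ref{sec-lower}).

\section{Smoothness Conditions and Oracles}\label{sec-conditions}

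Our algorithms do not need second derivatives. We therefore use the integrated form of the condition, which originates in \cite{chen}. For $\ell(s)=C_0+C_1s^\rho$ and $f\in C^2$, it is equivalent to Definition \ref{def-smooth} up to the constants \cite[Proposition 1 and Lemma 3]{patel}.

\begin{definition}[Function Class]\label{def-class}
For $\Delta>0$, the class $\mathcal F_d(\ell,\Delta)$ consists of all $f\in C^1(\R^d)$ such that $f(0)-\inf f\leq\Delta$ and
\begin{equation}\label{eqn-integrated}
\norm{\nabla f(x)-\nabla f(y)}\leq\norm{x-y}\int_0^1\ell\big(\norm{\nabla f(x+t(y-x))}\big)\,dt\quad\forall x,y\in\R^d.
\end{equation}
\end{definition}

Every $\ell$-smooth function satisfies \eqref{eqn-integrated}, by integrating the Hessian along a segment.

\begin{definition}[Query Complexity]
An algorithm queries points adaptively, starting at $0$, and receives $f(x)$ and $\nabla f(x)$ at each query $x$. Let $\Qd$ be the least $n$ such that some deterministic algorithm has an $\epsilon$-stationary point among its first $n$ queries for every $f\in\mathcal F_d(\ell,\Delta)$. Define $\Qr$ in the same way for randomized algorithms that succeed with probability at least $1/2$ for every such $f$. Algorithms may depend on $d,\ell,\Delta$ and $\epsilon$.\footnote{Allowing an output that has not been queried changes these numbers by at most one.}
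\end{definition}

\section{Ordering by Complexity}\label{sec-results}

The classes are separated by the quantity
\begin{equation}
\Delta_*=\int_0^\infty\frac{s}{\ell(s)}\,ds\in(0,\infty].
\end{equation}
The condition $\Delta_*=\infty$ is Nagumo's growth condition from the theory of boundary value problems \cite{nagumo}.

\begin{theorem}\label{result-general}
There are an absolute constant $A$, and a constant $A_\ell$ depending only on $\ell$, such that the following hold for all $d\geq2$ and $\epsilon>0$.
\begin{enumerate}
\item[(I)] If $\Delta<\Delta_*$, then $\Qd\leq1+2\ell(2G)\Delta/\epsilon^2$, where $G$ solves $\int_0^Gs/\ell(s)\,ds=\Delta$.
\item[(II)] If $\Delta\geq1$, then $\Qd\leq(A_\ell\Delta)^d+A_\ell\Delta/\epsilon^2$.
\item[(III)] If $\Delta_*<\infty$ and $\Delta\geq A\Delta_*$, then
\[
\Qr\geq\Big(\frac{\Delta}{A\Delta_*}\Big)^{d-1}\qquad\text{and}\qquad\Qd\geq\Big(\frac{\Delta}{A\Delta_*}\Big)^{d}.
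\]
\end{enumerate}
\end{theorem}

For example, $\ell(s)=1+s^2\log(e+s)$ admits a dimension-free rate for every $\Delta$, whereas $\ell(s)=1+s^2\log^2(e+s)$ does not. For powers, we also determine the randomized exponent.

\begin{theorem}\label{result-power}
Let $\ell(s)=C_0+C_1s^\rho$ with $C_0,C_1>0$ and $\rho>2$. For $d\geq2$, let
\[
K=\Delta\,C_0^{1-2/\rho}C_1^{2/\rho},\qquad\gamma=d-\frac{d}{1+(d-1)(\rho-1)}\in(d-1,d).
\]
There is a constant $A_\rho$, depending only on $\rho$, such that for all $d\geq2$, $K\geq A_\rho$ and $\epsilon>0$,
\begin{align}
(K/A_\rho)^\gamma&\leq\Qr\leq(A_\rho K)^\gamma+A_\rho C_0\Delta/\epsilon^2,\label{eqn-rand}\\
(K/A_\rho)^d&\leq\Qd\leq(A_\rho K)^d+A_\rho C_0\Delta/\epsilon^2.\label{eqn-det}
\end{align}
\end{theorem}

With $G_0=(C_0/C_1)^{1/\rho}$, replacing $f(x)$ by $C_0G_0^{-2}f(G_0x/C_0)$ turns $(C_0,C_1,\Delta,\epsilon)$ into $(1,1,K,\epsilon/G_0)$ and preserves $C_0\Delta/\epsilon^2$. Hence, in proving Theorem \ref{result-power}, we take $\ell(s)=1+s^\rho$ and $K=\Delta$. Then \eqref{eqn-det} follows from parts (II) and (III) of Theorem \ref{result-general}.

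\begin{remark}
The hard functions are $C^2$, $\ell$-smooth and coercive. They satisfy $\norm{\nabla f(0)}=3\epsilon$, so a bound on the initial gradient does not help. The lower bounds hold for any local oracle, that is, one whose answer at $x$ is the same for any two functions that agree near $x$. In particular, Hessian queries do not help.
\end{remark}

\begin{remark}
Zhou, Liu and Suzuki \cite[Corollary 8]{zhou} show that, if $d\geq7$ and $\epsilon/\sqrt{C_0\Delta}$ is below an absolute constant, randomized algorithms need $\Omega(C_0\Delta/\epsilon^2)$ queries on functions with a $C_0$-Lipschitz gradient and gap at most $\Delta$. These functions lie in our class. So, for fixed $d\geq7$ and $\rho>2$, and for all $K\geq A_\rho$ and $\epsilon>0$,
\[
\Qr=\Theta\big(K^\gamma+C_0\Delta/\epsilon^2\big),\qquad\Qd=\Theta\big(K^d+C_0\Delta/\epsilon^2\big).
\]
\end{remark}

\section{Upper Bounds}\label{sec-upper}

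In this section, $f\in\mathcal F_d(\ell,\Delta)$. We begin with a version of \cite[Proposition 3.2]{li}.

\begin{lemma}\label{result-ball}
Let $s>0$ and $\norm{\nabla f(x)}\leq s$. On $B(x,s/\ell(2s))$, the gradient has norm at most $2s$ and is $\ell(2s)$-Lipschitz. In particular, the step from $x$ to $x-\nabla f(x)/\ell(2s)$ decreases $f$ by at least $\norm{\nabla f(x)}^2/(2\ell(2s))$.
\end{lemma}
\begin{proof}
Suppose $\norm{\nabla f(y)}>2s$ for some $y$ in the ball. Let $z$ be the first point on the segment from $x$ to $y$ with $\norm{\nabla f(z)}=2s$. By \eqref{eqn-integrated}, $s\leq\ell(2s)\norm{z-x}<s$, a contradiction. The Lipschitz bound now follows from \eqref{eqn-integrated}, and the last claim is the usual descent lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{result-general}(I)]
Consider the gradient flow $x'(t)=-\nabla f(x(t))$ from any point $x$, and let $u(t)=\norm{\nabla f(x(t))}$. Since $\int_0^tu^2\leq f(x)-\inf f$, the path has finite length on bounded time intervals. Hence the flow exists for all time, and $\liminf_{t\to\infty}u(t)=0$. The function $u$ is locally Lipschitz, and \eqref{eqn-integrated} gives $|u'|\leq\ell(u)u$ almost everywhere. Integrating $-uu'/\ell(u)\leq u^2$ yields\footnote{This is an integral form of \cite[Lemma 3.5]{li}. For affine $\ell$ and convex $f$, it appears in \cite[Lemma A.4]{rudomanov}.}
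\[
\int_0^{\norm{\nabla f(x)}}\frac{s}{\ell(s)}\,ds\leq f(x)-\inf f.
\]
Thus $\norm{\nabla f}\leq G$ wherever $f\leq f(0)$. By Lemma \ref{result-ball}, gradient descent with step size $1/\ell(2G)$ stays in this set and decreases $f$ by at least $\epsilon^2/(2\ell(2G))$ per step until it succeeds.
\end{proof}

The other two algorithms keep a current point $x$ whose value never increases, and they stop when $\norm{\nabla f(x)}\leq\epsilon$. If $\epsilon<\norm{\nabla f(x)}\leq1$, they take a gradient step with step size $1/\ell(2)$. By Lemma \ref{result-ball}, there are at most $2\ell(2)\Delta/\epsilon^2$ such steps. In the remaining case $\norm{\nabla f(x)}>1$, they search for a lower point using function values. The next lemma says where to search. Let
\[
\mu=\frac1{2\ell(1)},\qquad\sigma(s)=\min\Big\{\frac{s}{\ell(2s)},\frac{\mu}{24}\Big\}.
\]

\begin{lemma}\label{result-low}
Let $q\in[1,2]$, $f(x)\leq f(0)$ and $\norm{\nabla f(x)}>1$. For $t\geq0$, let $y_t$ minimize $f$ on $B(x,t)$. There exist $u\in[1,(2\Delta/\mu)^{1/q}]$ and a set $J\subset[\mu u,2\mu u]$ of measure at least $\mu u/2$ such that $\norm{\nabla f(y_t)}\leq3u^{q-1}$ for all $t\in J$. Moreover, if $t\in J$, $s>0$ and $\norm{\nabla f(y_t)}\leq s\leq3u^{q-1}$, then $B(y_t,\sigma(s))$ is contained in
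\[
Y=\{y\in B(x,3\mu u):f(y)\leq f(x)-\mu u^q/4\}.
\]
\end{lemma}
\begin{proof}
The function $\phi(t)=f(x)-f(y_t)$ is continuous, non-decreasing and at most $\Delta$. Moving from $y_t$ along $-\nabla f(y_t)$ shows that $\phi'(t)\geq\norm{\nabla f(y_t)}$ wherever $\phi$ is differentiable. By Lemma \ref{result-ball} with $s=1/2$, no point of $B(x,\mu)$ has gradient norm at most $1/2$. Hence $\phi(\mu)\geq\mu/2$.

Let $u\geq1$ be the largest number with $\phi(\mu u)\geq\mu u^q/2$. Then $u^q\leq2\Delta/\mu$ and $\phi(2\mu u)\leq2\mu u^q$. So the integral of $\phi'$ over $[\mu u,2\mu u]$ is at most $3\mu u^q/2$. By Markov's inequality, $\phi'\leq3u^{q-1}$ on a subset $J$ of measure at least $\mu u/2$. Finally, Lemma \ref{result-ball} shows that on $B(y_t,\sigma(s))$,
\[
f\leq f(y_t)+2s\sigma(s)\leq f(x)-\mu u^q/2+\mu u^{q-1}/4\leq f(x)-\mu u^q/4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{result-general}(II)]
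Let $\sigma=\sigma(3)$. For $k=0,1,\ldots$, query a $\sigma$-net of $B(x,2^{k+1}\mu)$ with at most $(6\cdot2^k\mu/\sigma)^d$ points. Stop as soon as a value is at most $f(x)-2^k\mu/8$, and move to that point. By Lemma \ref{result-low} with $q=1$ and $s=3$, this happens no later than the first $k$ with $2^k\geq u$. A search that decreases $f$ by $P$ uses at most $2(48P/\sigma)^d$ queries. The decreases sum to at most $\Delta$, so all searches together use at most $2(48\Delta/\sigma)^d$ queries.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eqn-rand}]
Let
\begin{equation}\label{eqn-q}
q=\frac d\gamma=1+\frac1{(d-1)(\rho-1)}\leq\frac{\rho}{\rho-1}<2.
\end{equation}
Let $V_d$ be the volume of the unit ball, and let $\bar r=3\mu(2\Delta/\mu)^{1/q}$. A \emph{trial} draws $z\in B(0,\bar r)$ from the probability density $(1-q/d)V_d^{-1}\bar r^{\,q-d}\norm{z}^{-q}$, queries $x+z$, and moves there if the value is lower. The algorithm makes a trial whenever it has to search. Below, $\eta_1,\eta_2,\eta_3\in(0,1)$ depend only on $\rho$.

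We claim that the set $Y$ of Lemma \ref{result-low} has volume at least $\eta_2^dV_d$. If $\nabla f(y_t)=0$ for some $t\in J$, then $Y$ contains a ball of radius $\sigma(3)$, and the claim holds. Otherwise, $\norm{y_t-x}=t$ for all $t\in J$. By \eqref{eqn-q},
\[
\sigma:=\sigma(3u^{q-1})\geq\eta_1u^{-(q-1)(\rho-1)}=\eta_1u^{-1/(d-1)}.
\]
A maximal $2\sigma$-separated subset of $J$ has at least $\mu u/(8\sigma)$ elements, and the corresponding balls $B(y_t,\sigma)\subset Y$ have disjoint interiors. Their total volume is at least $\mu u\sigma^{d-1}V_d/8\geq\eta_2^dV_d$, which proves the claim.

Given the past, the expected decrease in a trial is therefore at least
\[
\frac{\mu u^q}{4}\Big(1-\frac qd\Big)\bar r^{\,q-d}(3\mu u)^{-q}\eta_2^d\geq\eta_3^d\Delta^{1-\gamma}.
\]
The total decrease is at most $\Delta$, so the expected number of trials is at most $\eta_3^{-d}\Delta^\gamma\leq(\eta_3^{-2}\Delta)^\gamma$. Markov's inequality completes the proof.
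\end{proof}

\section{Smooth Functions with a Prescribed Valley}\label{sec-valley}

From now on, $\Delta_*<\infty$. Since $3s^2/(8\ell(s))\leq\int_{s/2}^sv/\ell(v)\,dv$, we have
\begin{equation}\label{eqn-super}
\ell(s)/s^2\to\infty\quad\text{as }s\to\infty.
\end{equation}
We first define the slope $g(z)$ at which a valley of width $z$ will descend. With $s_0=\sqrt{\ell(0)\Delta_*}$, let
\[
\psi(s)=\ell(s/2)\min\{1,\sqrt{s/s_0}\},\qquad\omega(s)=\int_s^\infty\frac{dv}{\psi(v)},\qquad W=\omega(0)<\infty.
\]
Let $g=\omega^{-1}$ on $(0,W]$ and $g=0$ on $[W,\infty)$. Then $g$ is non-increasing and $C^1$ on $(0,\infty)$, and $|g'|=\psi(g)\leq\ell(g)$. Furthermore,
\begin{equation}\label{eqn-profile}
I:=\int_0^\infty g(z)\,dz=\int_0^\infty\frac{s\,ds}{\psi(s)}\leq4\Delta_*+\frac{s_0^2}{\ell(0)}=5\Delta_*,\qquad\omega(s)\geq\frac{s}{\ell(s)},
\end{equation}
where the last bound comes from integrating over $[s,2s]$. By monotonicity, $zg(z)\leq\int_0^zg$. Hence $zg(z)\leq I$, and $zg(z)\to0$ as $z\downarrow0$. This limit is the general form of the scaling in \S\ref{sec-intro}.

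We will also need to smooth a width function. Fix a smooth, even probability density $\chi$ that is supported in $[-1/2,1/2]$ and non-increasing on $[0,\infty)$. For a $1$-Lipschitz function $r:\R\to(0,\infty)$, let
\begin{equation}\label{eqn-w}
w(t)=b\int_\R\chi\Big(\frac{t-s}{r(s)}\Big)ds.
\end{equation}
If $|t-s|\leq r(s)/2$, then $|t-s|\leq r(t)$ and $2r(t)/3\leq r(s)\leq2r(t)$. Also, $r(s)\geq2r(t)/3$ whenever $|t-s|\leq r(t)/3$. It follows that $2br/3\leq w\leq2br$, $|w'|\leq3b\norm{\chi'}_\infty$ and $|w''|\leq5b\norm{\chi''}_\infty/r$. We fix the absolute constant $b\in(0,1/8]$ so small that
\begin{equation}\label{eqn-w-bounds}
br/2\leq w\leq r/4,\qquad|w'|\leq1/10,\qquad|w''|\leq1/w.
\end{equation}
Set $R=2W/b$ and $r_0=\omega(3\epsilon/2)/b<R$, so that $g(br_0)=3\epsilon/2$. We write points as $x=(t,y)\in\R\times\R^{d-1}$, and we write $z_\pm=\max\{\pm z,0\}$.

\begin{definition}[Valley]
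Fix $\delta\in(0,r_0)$ and $\bar T>0$. A valley is a triple $(r,c,T)$ such that
\begin{enumerate}
\item $T\in[0,\bar T]$;
\item $r:\R\to[\delta,R]$ is $1$-Lipschitz, equals $r_0$ on $(-\infty,r_0]$, and equals $R$ on $[T,\infty)$; and
\item $c:\R\to\R^{d-1}$ is $C^2$, vanishes on $(-\infty,0]$, and satisfies $\norm{c'}\leq1/10$ and $\norm{c''}\leq1/r$.
\end{enumerate}
Its \emph{body} and its \emph{depth} are
\[
E=\{(t,y):-R\leq t\leq T+R,\ \norm{y-c(t)}\leq r(t)\},\qquad\Gamma=\int_0^Tg(br(t)/2)\,dt.
\]
\end{definition}

\begin{lemma}\label{result-valley}
Fix $\delta$ and $\bar T$. There is a smooth coercive function $F_0$, common to all valleys, and for each valley there is a function $f\in C^2(\R^d)$, such that the following hold.
\begin{enumerate}
\item $\norm{\nabla^2f}\leq17\,\ell(2\norm{\nabla f})$ everywhere, $f(0)-\inf f\leq I+\Gamma$, and $\norm{\nabla f(0)}=3\epsilon/2$.
\item Outside $E$, $f=F_0$ and $\norm{\nabla f}\geq3\epsilon/4$.
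\item For $\tau\in[0,T]$, the restriction of $f$ to $\{t<\tau\}$ depends only on $c$ on $(-\infty,\tau)$ and on $r$ on $(-\infty,\tau+r(\tau)]$. If $r\leq r_0$ on the latter interval, then $\norm{\nabla f}\geq3\epsilon/4$ on $\{t<\tau\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $w$ by \eqref{eqn-w}. Let $w_*=b\delta/2$ and $g_*=g(w_*)$. Then $w\geq w_*$ everywhere, $w_*<W$, and $w\geq W$ on $[T,\infty)$. The construction has a large parameter $M$. The letter $\Lambda$ denotes a large constant that may increase from line to line. Both $\Lambda$ and the required size of $M$ depend only on $\ell,\epsilon,\delta$ and $\bar T$.

\textit{Step 1: a wall of slope $M$.}
For $s\in[0,M]$, let $\psi_M(s)=\min\{\psi(s),M^{3/2}\sqrt{M-s}\}$. The decreasing map $s\mapsto W-\int_0^sdv/\psi_M(v)$ takes $[0,M]$ onto an interval $[z_M,W]$. Here $z_M\geq-2/M$, because $\int_0^MM^{-3/2}(M-s)^{-1/2}ds=2/M$. Let $p$ be the inverse of this map, extended by $M$ on the left and by $0$ on the right.

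Since $\psi_M$ vanishes at both endpoints, $p$ is $C^1$ on $\R$, and $|p'|=\psi_M(p)\leq\min\{\ell(p),M^2\}$. Also, $p\leq g$ on $(0,\infty)$, and $p=g$ on $[w_*,\infty)$ for large $M$. The non-negative $C^2$ function $h(z)=\int_z^\infty p$ satisfies
\begin{equation}\label{eqn-h}
h\leq I\text{ on }[0,\infty),\qquad h\leq I+2\text{ on }[-2/M,\infty),\qquad h(z)\geq Mz_--2.
\end{equation}

\textit{Step 2: the function inside the valley.}
Let
\[
N=\sqrt{\norm{y-c(t)}^2+w(t)^2},\qquad\nu=\frac{y-c(t)}{N},\qquad D=3w(t)-N\leq2w(t),
\]
and define
\[
F(t,y)=a(t)+h(D),\qquad a(t)=-\int_0^tg(w(s))\,ds+h(t+W)+h(T+W-t).
\]
We have $\nabla_yD=-\nu$ and $|\partial_tD|\leq4|w'|+\norm{c'}\leq1/2$. The function $N$ is the norm of the map $(t,y)\mapsto(y-c(t),w(t))$, whose Jacobian has squared norm at most $2$. Hence
\[
\norm{\nabla^2D}\leq2/N+\norm{c''}+4|w''|\leq7/w.
\]

In $a'(t)=-g(w)-p(t+W)+p(T+W-t)$, the last term vanishes for $t\leq T$, and the first two vanish for $t\geq T$. Therefore
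\[
|a'|=g(w)+p(t+W)+p(T+W-t),\qquad|a''|\leq1.1\,\ell(|a'|).
\]
Let $H=\max\{|a'|,p(D)\}$. If $p(D)\leq|a'|$, then $|\partial_tF|\geq H/2$. Otherwise $p(D)>g(w)=p(w)$, so $D<w$. In this case $\norm{\nu}^2\geq3/4$ and $\norm{\nabla_yF}\geq H/2$. Thus,
\begin{equation}\label{eqn-grad-F}
\norm{\nabla F}\geq H/2\geq g(w(t))/2.
\end{equation}
Next, $p(D)\geq p(2w)=g(2w)$ gives $\omega(p(D))\leq2w$. By \eqref{eqn-profile}, $p(D)\leq2w\,\ell(p(D))$. Hence,
\begin{equation}\label{eqn-hess-F}
\begin{aligned}
\norm{\nabla^2F}&\leq|a''|+|p'(D)|\norm{\nabla D}^2+7p(D)/w\\
&\leq(1.1+1.25+14)\,\ell(H)\leq17\,\ell(2\norm{\nabla F}).
\end{aligned}
\end{equation}
The same formulas, with $p\leq M$ and $|p'|\leq M^2$, give $\norm{\nabla F}\leq\Lambda M$ and $\norm{\nabla^2F}\leq\Lambda M^2$. Finally, $F(0)\leq I$ and $F\geq-\Gamma\geq-\bar Tg_*$.

\textit{Step 3: the background.}
Let $P=D_-+(t+W)_-+(T+W-t)_-$. By \eqref{eqn-h}, $F\geq MP-\Lambda$. Outside $E$ we have $P\geq w_*$, since $r\geq4w$ and $R\geq2W$. Everywhere, $\norm{x}\leq1.1|t|+N\leq\Lambda(1+P)$. So there is a $\kappa>0$, independent of $M$ and of the valley, such that $P\geq2\kappa\sqrt{1+\norm{x}^2}$ outside $E$.

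Let $m$ be the convolution of $z\mapsto\min\{z,0\}$ with $\chi$. Then $0\leq m'\leq1$, and $m(z)=\min\{z,0\}$ for $|z|\geq1$. Define
\[
F_0(x)=\kappa M\sqrt{1+\norm{x}^2},\qquad f=F_0+m(F-F_0).
\]
For large $M$, $F-F_0\geq\kappa M-\Lambda>1$ outside $E$, so $f=F_0$ there. On the open set $U=\{F<F_0-1\}$, which contains $0$ for large $M$, we have $f=F$. Outside $U$, $f\geq F_0-1\geq0$. This proves $f(0)-\inf f\leq I+\Gamma$. The gradient of $f$ is a convex combination of $\nabla F$ and $\nabla F_0$, and the chain rule gives $\norm{\nabla^2f}\leq\Lambda M^2$ everywhere.

\textit{Step 4: the two gradients do not cancel.}
We claim that $\norm{\nabla f}\geq M/\Lambda$ outside $U$. Outside $E$ this holds because $f=F_0$ there and $E\supset B(0,\delta/2)$.

Let $x\in E\setminus U$. Then $F(x)\geq\kappa M-1$, while $-\int_0^tg(w)\leq Rg_*$. By \eqref{eqn-h}, for large $M$ at least one of the numbers $D$, $t+W$ and $T+W-t$ is below $-2/M$, and $p$ equals $M$ at that number. Consider the vector $Z=(\sign(t)/2,\nu)$. We have
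\[
\ip{\nabla F}{Z}=\tfrac12\sign(t)a'+p(D)\big(\norm{\nu}^2-\tfrac12\sign(t)\partial_tD\big).
\]
Since $p(t+W)=0$ for $t\geq0$ and $p(T+W-t)=0$ for $t\leq0$, the first term is at least $\frac12(p(t+W)+p(T+W-t)-g_*)$. If $D<w$, the second term is at least $p(D)/2$. If $D\geq w$, then $p(D)\leq g_*$, and the second term is at least $p(D)/2-g_*$. Hence $\ip{\nabla F}{Z}\geq M/2-2g_*\geq M/4$.

For the background, $\norm{c(t)}\leq|t|/10$ gives
\[
\ip{x}{Z}=|t|/2+\ip{c(t)}{\nu}+N\norm{\nu}^2\geq0.4|t|+N\norm{\nu}^2\geq0.4w_*,
\]
because either $|t|\geq W$, or else $N\geq3w$ and $\norm{\nu}^2\geq8/9$. As $\norm{x}\leq\Lambda$ on $E$, we get $\ip{\nabla F_0}{Z}\geq M/\Lambda$. Since $\norm{Z}\leq2$, the claim follows.

\textit{Step 5: the three properties.}
By \eqref{eqn-super}, we can choose $M$ so large that $\Lambda M^2\leq\ell(M/\Lambda)$ and $M/\Lambda\geq\epsilon$. Then the Hessian bound and both gradient lower bounds in the lemma hold outside $U$. On $U$, the Hessian bound is \eqref{eqn-hess-F}. Since $w=br_0$ and $c=0$ on $(-\infty,0]$, we have $\nabla D(0)=0$, and so $\norm{\nabla f(0)}=g(br_0)=3\epsilon/2$.

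For $t<\tau$, the value $w(t)$ depends only on $r$ up to $t+r(t)\leq\tau+r(\tau)$, and $h(T+W-t)=0$. This gives the first part of the third property. If $r\leq r_0$ on that range, then $w(t)\leq br_0$ by \eqref{eqn-w} and the monotonicity of $\chi$. Now \eqref{eqn-grad-F} gives $\norm{\nabla f}\geq3\epsilon/4$ on $U\cap\{t<\tau\}$.
\end{proof}

For $f$ as in Lemma \ref{result-valley}, the function $\hat f(x)=68f(x/34)$ is $\ell$-smooth. Its gap is at most $68(I+\Gamma)$, and $\norm{\nabla\hat f(0)}=3\epsilon$. Finding an $\epsilon$-stationary point of $\hat f$ is the same problem as finding an $(\epsilon/2)$-stationary point of $f$. We work with the latter problem below.

\section{Lower Bounds}\label{sec-lower}

Our valleys narrow to a tiny neck, take $n$ random turns inside it, widen slowly along a random direction, and end in a wide chamber. We first describe this family, and then treat randomized and deterministic algorithms in turn.

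\subsection{A Hidden Valley}

Fix an integer $n\geq1$, a real number $L\geq200$, and $\theta\in(0,1/(2L)]$. Fix a smooth non-decreasing function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For parameters $\lambda\geq1$ and $\delta>0$, let $t_k=2r_0+(k-1)\lambda\delta$ and $t_*=t_{n+2}$.

Let $\xi_1,\ldots,\xi_n$ be uniform on $\{0,3,6,\ldots,3(8n-1)\}$, and let $v$ be uniform on the ball $B(0,1/20)\subset\R^{d-1}$, all independently. With $e_1$ a fixed unit vector in $\R^{d-1}$, define
\[
c(t)=\delta\sum_{k=1}^n\xi_kS\Big(\frac{t-t_k}{\lambda\delta}\Big)e_1+v\int_{-\infty}^tS\Big(\frac{s-t_{n+1}}{\lambda\delta}\Big)ds.
\]
The second derivative of $c$ is supported in $[t_1,t_*]$. Choose $\lambda$, depending only on $n$, so large that $\norm{c'}\leq1/10$ and $\norm{c''}\leq1/\delta$ for all $\xi$, $v$ and $\delta$. Then, using $zg(z)\to0$, choose $\delta<r_0$ so small that
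\begin{equation}\label{eqn-neck}
(n+1)\lambda\delta\,g(b\delta/2)\leq I/b.
\end{equation}

Let $\bar T=t_*+2RL$ and $\mathcal T=\{t_*+RL+5Rj:j\in\mathbb Z,\ 0\leq j\leq L/5\}$, so that $|\mathcal T|\geq L/5$. For $T\in\mathcal T$ and a finite set $\mathcal P\subset(t_*,T-R]$ of \emph{pinch points}, let
\begin{align*}
r_T(t)&=\max\big\{\delta,\ \min\{r_0,2r_0-t\},\ \min\{R,\theta(t-t_*)\},\ R-(T-t)_+\big\},\\
r(t)&=\min\{r_T(t),\ \delta+\operatorname{dist}(t,\mathcal P)\},
\end{align*}
where $r=r_T$ if $\mathcal P$ is empty. On $(-\infty,t_*]$, the function $r$ does not depend on $T$ or $\mathcal P$ and is at most $r_0$. It equals $\delta$ on $[t_1,t_*]$ and $R$ on $[T,\infty)$. Hence $(r,c,T)$ is a valley. Let $f$ and $F_0$ be given by Lemma \ref{result-valley}.

We now bound the depth. Each of the intervals $[0,r_0]$ and $[r_0,2r_0]$ contributes at most $2I/b$ to $\Gamma$. The neck $[t_1,t_*]$ contributes at most $I/b$ by \eqref{eqn-neck}. On $[t_*,T]$ we have $r_T(t)\geq\theta(t-t_*)$, and each pinch point adds at most $\int_\R g(b|s|/2)\,ds=4I/b$. Therefore,
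\begin{equation}\label{eqn-gap}
\hat f(0)-\inf\hat f\leq68\Big((6+4|\mathcal P|)\frac Ib+\int_0^{2RL}g(b\theta s/2)\,ds\Big).
\end{equation}
The integral is at most $2I/(b\theta)$. So, with the absolute constant $A_1=1700/b$,
\begin{equation}\label{eqn-gap-general}
\hat f(0)-\inf\hat f\leq A_1L\Delta_*\qquad\text{if }\theta=\frac1{2L}\text{ and }|\mathcal P|\leq\frac L5.
\end{equation}

Fix a deterministic algorithm. By the third property in Lemma \ref{result-valley}, for $i\leq n$ the restriction of $f$ to $\{t<t_{i+1}\}$ depends only on $\xi_1,\ldots,\xi_i$. We define the \emph{reference run} $x_i=(\tau_i,y_i)$, $i=1,\ldots,n$, as follows. If $\tau_i<t_{i+1}$, the query $x_i$ is answered from this restriction. Otherwise, we call $x_i$ \emph{far} and answer it from $F_0$. Thus $x_i$ is a function of $\xi_1,\ldots,\xi_{i-1}$ alone. In particular, it does not depend on $v$, $T$ or $\mathcal P$.

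\begin{lemma}\label{result-hidden}
The reference run has the following properties.
\begin{enumerate}
\item If no far query lies in $E$, then the algorithm finds no $(\epsilon/2)$-stationary point of $f$ in $n$ queries.
\item The event $\mathcal H$ that some far query satisfies $\norm{y_i-c(\tau_i)}\leq\delta$ has probability at most $1/8$. Outside $\mathcal H$, a far query in $E$ has $r(\tau_i)>\delta$ and $\tau_i>t_*$.
\item Given $\xi_1,\ldots,\xi_n$, if $\tau_i>t_*$ and $s>0$, then $\norm{y_i-c(\tau_i)}\leq s$ with probability at most $(20s/(\tau_i-t_*))^{d-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose no far query lies in the closed set $E$. Then each answer comes from a function that agrees with $f$ near the query. By induction, the reference run is the run on $f$. By Lemma \ref{result-valley}, every query has gradient norm at least $3\epsilon/4$. This proves the first property.

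For the second, fix $i$ and condition on all the random variables except $\xi_i$. This determines $x_i$. If $x_i$ is far, then $c(\tau_i)$ is $\delta\xi_ie_1$ plus a fixed vector. At most one of its $8n$ possible values is within distance $\delta$ of $y_i$. A union bound gives $\Pr(\mathcal H)\leq1/8$. The remaining assertion holds because $r=\delta$ on $[t_1,t_*]$.

For the third, the coefficient of $v$ in $c(\tau_i)$ is at least $\tau_i-t_*$. So the event confines $v$ to a ball of radius at most $s/(\tau_i-t_*)$.
\end{proof}

\subsection{Randomized Algorithms}

\begin{proof}[Proof of the randomized lower bounds in Theorems \ref{result-general} and \ref{result-power}]
Take $\mathcal P=\emptyset$, and draw $T$ uniformly from $\mathcal T$, independently of $\xi$ and $v$. Outside $\mathcal H$, a far query can lie in $E$ in only two ways. In the first, $\norm{y_i-c(\tau_i)}\leq\theta(\tau_i-t_*)$. By Lemma \ref{result-hidden}, this has probability at most $(20\theta)^{d-1}$. In the second, $|\tau_i-T|\leq R$ and $\norm{y_i-c(\tau_i)}\leq R$. This allows at most one value of $T$ and forces $\tau_i-t_*\geq R(L-1)$. So it has probability at most $(5/L)(20/(L-1))^{d-1}\leq(25/L)^d$.

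Hence every deterministic algorithm succeeds within $n$ queries with probability at most
\begin{equation}\label{eqn-success}
1/8+n\big((20\theta)^{d-1}+(25/L)^d\big).
\end{equation}
The distribution of $f$ does not depend on the algorithm. By averaging over the seed, every randomized algorithm has success probability at most \eqref{eqn-success} on some member of the family.

For Theorem \ref{result-general}(III), let $A=200A_1$, $L=\Delta/(A_1\Delta_*)\geq200$, $\theta=1/(2L)$ and $n=\lfloor(L/200)^{d-1}\rfloor$. By \eqref{eqn-gap-general}, $\hat f\in\mathcal F_d(\ell,\Delta)$. The quantity \eqref{eqn-success} is at most $1/8+2\cdot8^{-(d-1)}<1/2$. So $\Qr\geq n+1\geq(\Delta/(A\Delta_*))^{d-1}$.

For Theorem \ref{result-power}, let $\ell(s)=1+s^\rho$ and $\beta=1/(\rho-1)<1$. Up to factors depending only on $\rho$, we have $\omega(s)\lesssim s^{1-\rho}$, and hence $g(z)\lesssim z^{-\beta}$. Take $\theta=\frac12L^{-d/(d-1)}$. With $q$ as in \eqref{eqn-q},
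\[
\int_0^{2RL}g(b\theta s/2)\,ds\lesssim\theta^{-\beta}L^{1-\beta}\lesssim L^{1+\beta/(d-1)}=L^q.
\]
By \eqref{eqn-gap}, the gap of $\hat f$ is at most $A_2L^q$, where $A_2$ depends only on $\rho$. For $\Delta\geq200^2A_2$, let $L=(\Delta/A_2)^{1/q}\geq200$ and $n=\lfloor(L/200)^d\rfloor$. Since $(20\theta)^{d-1}=10^{d-1}L^{-d}$, the quantity \eqref{eqn-success} is at most $1/8+2\cdot8^{-d}<1/2$. Therefore,
\[
\Qr\geq(L/200)^d\geq\big(\Delta/(200^2A_2)\big)^\gamma.\qedhere
\]
\end{proof}

\subsection{Deterministic Algorithms}

Against a deterministic algorithm, we can also pinch the valley wherever the reference run would meet it. This raises the exponent to $d$.

\begin{proof}[Proof of the deterministic lower bound in Theorem \ref{result-general}]
Let $L=\Delta/(A_1\Delta_*)\geq200$, $\theta=1/(2L)$ and $n=\lfloor(L/200)^d\rfloor$. Call $x_i$ \emph{marked} if $\tau_i>t_*$ and $\norm{y_i-c(\tau_i)}\leq3\theta(\tau_i-t_*)$. By Lemma \ref{result-hidden}, the expected number of marked queries is at most $n(30/L)^{d-1}\leq L/200$. By Markov's inequality, we can fix $(\xi,v)$ outside $\mathcal H$ with fewer than $L/5$ marked queries.

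The intervals $[T-R,T+R]$ for $T\in\mathcal T$ are disjoint, so one of them contains $\tau_i$ for no marked query. Fix this $T$, and let
\[
\mathcal P=\{\tau_i:x_i\text{ is marked and }\tau_i<T-R\}.
\]
These choices do not change the reference run, and $\hat f\in\mathcal F_d(\ell,\Delta)$ by \eqref{eqn-gap-general}.

Suppose a far query $x_i$ lies in $E$. Then $r(\tau_i)>\delta$ and $t_*<\tau_i\leq T+R$. Since $3\theta R(L-1)\geq R$, we have $r_T(t)\leq\max\{\delta,3\theta(t-t_*)\}$ for all $t>t_*$. So $x_i$ is marked. By the choice of $T$, it follows that $\tau_i\in\mathcal P$. Then $r(\tau_i)=\delta$, a contradiction. By Lemma \ref{result-hidden}, the algorithm fails on $f$. Hence $\Qd\geq n+1\geq(\Delta/(A\Delta_*))^d$.
\end{proof}

\section{Conclusion}\label{sec-conclusion}

A Hessian bound in terms of the gradient supports a dimension-free non-convex theory for all optimality gaps exactly when $\int_0^\infty s/\ell(s)\,ds$ diverges. Among the polynomial conditions, the last such order is $\rho=2$. Beyond it, the optimal exponent of the gap is attained by adding a grid search or a random search to gradient descent. A dimension-free guarantee for all gaps at an order $\rho>2$ must therefore rest on some further property of the objective, such as convexity or a gradient bound on a sublevel set, and that property should be checked along with smoothness.

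Two finer questions remain. Theorem \ref{result-general} locates the onset of exponential complexity only between $\Delta_*$ and a constant multiple of $\Delta_*$. Also, for $2\leq d\leq6$, we have not determined the optimal dependence on $\epsilon$ in the range where $C_0\Delta/\epsilon^2$ dominates the upper bounds.

\end{document}
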